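# Node Differential Privacy from Extended Local Views: Optimal Error for Assortativity and Every Local Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a social network often see beyond their own friends, and decentralized differential privacy (DDP) lets them report on these wider views without a trusted curator. Existing DDP schemes for network assortativity protect a single edge. Protecting a whole node is much harder: if users see only their friends, even the number of edges of a sparse $n$-node network cannot be estimated with error $o(n)$.

We show that wider views remove this barrier, and we determine what each hop is worth. Consider any nonzero linear combination of connected subgraph counts on bounded-degree graphs, and let $\rho$ be the largest radius of a subgraph in it. With $t$-hop views, the optimal error of a one-round node-private protocol is
$$\widetilde\Theta\big(n^{s/(2s-1)}\big),\qquad s=\max\{1,\,t-\rho+1\},$$
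for constant $\varepsilon$ and polynomially small $\delta\le\varepsilon^2/n$. The lower bound holds for arbitrary randomizers. In particular, consistent one-round estimation takes exactly two hops for clustering and exactly three for assortativity. With a second round, two hops suffice for assortativity. Under pure privacy, the one-round error remains $n^{1-o(1)}$ for every fixed $t$.

## 1 Introduction

Many measures in network analysis are computed from small neighborhoods. Examples are the degree distribution, the clustering coefficient and the assortativity coefficient [1], which records whether adjacent nodes tend to have similar degrees. The underlying connections are often sensitive, and there may be no party trusted to collect them.

Ma, Ouyang and Hu [2] introduced the estimation of assortativity under differential privacy (DP) without a trusted curator. One of their algorithms works in the DDP model of Sun et al. [3], where each user also sees the friends of his or her friends. Comparing it with their one-hop algorithm, they conclude that a broader view improves accuracy. Their guarantees hide one edge. They set aside node privacy, which hides all connections of one person, as the harder problem.

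Raskhodnikova, Smith, Wagaman and Zavyalov [4] have since shown how hard it is. With one-hop views, node-private edge counting has error $\Omega(n)$ on bounded-degree graphs, even with a constant number of rounds. This is the order of the count itself. The reason is that privacy must hold on all graphs, including those with hubs. A curator can trim the hubs, but a user who sees only a list of friends cannot recognize them.

This work asks how far users must see to analyze a sparse network under node privacy. Our contributions are as follows.

- We give a one-round algorithm, $\mathbf{Cascade}_H$, that counts any connected pattern $H$ of radius $\rho<t$ from $t$-hop views. It is node-private on all graphs. On bounded-degree graphs it is unbiased and has error $\widetilde O(n^{s/(2s-1)}/\varepsilon)$, where $s=t-\rho+1$.
- We prove a matching lower bound for every local statistic and every $t$. For edge counting, the optimal errors at $t=1,2,3,4,\dots$ are $n,\ n^{2/3},\ n^{3/5},\ n^{4/7},\dots$. For pattern counts, the dependence on the degree bound $D$ is also optimal when $D\le n^{1/(2s)}$.
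- We determine the optimal one-round error for the assortativity coefficient itself. It tends to zero if and only if $t\ge3$. We also give a consistent two-round algorithm for $t=2$.
- We show that the polynomial gains require approximate privacy. If $\delta=0$, no fixed view improves on the trivial error in one round by more than a polylogarithmic factor.

Section 2 reviews related work and Section 3 fixes the model. Section 4 presents the algorithms, and Section 5 shows their optimality. Sections 6 and 7 discuss limitations and conclude. The longer proofs are in the Supplementary Material.

## 2 Related Work

### 2.1 Non-private network analysis

Newman [1] defined the assortativity coefficient. Estrada [5] expressed it through small subgraph counts, a representation that we use. Kuhn, Moscibroda and Wattenhofer [6] studied the trade-off between view radius and approximation quality in distributed computing. Geometrically decreasing degree thresholds and pairs of graphs with identical views are familiar tools in that area.

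### 2.2 Private graph statistics

With a trusted curator, node privacy on sparse graphs is obtained through Lipschitz extensions and stable projections [7, 8, 9, 10], which have access to the whole graph. Without a curator, most work concerns edge privacy, with one-hop views [11, 12, 13] or two-hop views [2, 3].

The closest work is [4], which treats our model with $t=1$. For edge counting under degree bound $D$, it gives error $O((D\sqrt n+n)\sqrt{\log(1/\delta)}/\varepsilon)$, and a lower bound $\Omega(n/\varepsilon)$ when $D\ge1/\varepsilon$. Its sequel [14] counts $k$-node patterns in arbitrary graphs with error $O(n^{k-1/2})$ for constant $\varepsilon$, which exceeds the count in a bounded-degree graph.

We borrow three ideas from [4]. The first is to calibrate Gaussian noise to the $\ell_2$ sensitivity of all reports together. The second is that pure privacy imposes an $\ell_1$ constraint on the reports. The third is *splicing*, which transfers a privacy constraint between graphs that give a user the same view. The innermost step of our lower bound is a splicing step. What we add is the multi-scale weighting, a recursion that extends splicing to every radius, and a cancellation argument that handles every local statistic.

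## 3 Preliminary

### 3.1 Notations

Graphs are simple and undirected, and input graphs have node set $[n]$. We write $u\sim v$ for adjacency and $d_v$ for degree. The class $\mathcal G_{n,D}$ consists of the graphs with maximum degree at most $D\le n$. The graph $G-Z$ is obtained by deleting all edges that meet $Z$ and keeping all nodes.

A *pattern* $H$ is a connected graph with at least one edge. Its radius is $\min_x\max_y\operatorname{dist}_H(x,y)$. An *embedding* of $H$ is an injective homomorphism, and $N_H(G)$ is the number of copies of $H$ in $G$, not necessarily induced. On $\mathcal G_{n,D}$, a $k$-vertex pattern has $N_H\le nD^{k-1}$.

**Definition 3.1 (Local statistic).** A local statistic on $\mathcal G_{n,D}$ is a nonzero finite combination $f=\sum_Hc_HN_H$ over non-isomorphic patterns of maximum degree at most $D$. Its *radius* is the largest radius of a pattern with $c_H\ne0$.

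This covers every nonzero sum $\sum_vg(B_v)$, where $B_v$ is the rooted induced ball of radius $\rho$ and $g$ is an isomorphism invariant that vanishes on an isolated node. To see this, expand $g(B_v)$ by Möbius inversion over edge subsets $E'$. The coefficient of $E'$ is zero if some edge of $E'$ lies outside the ball of $v$ in $([n],E')$, so only patterns of radius at most $\rho$ remain. For instance, the number of nodes of a given positive degree and the sum of local clustering coefficients have radius one.

### 3.2 Assortativity Coefficient

The assortativity coefficient is $r=r_u/r_d$. Here $r_u$ is the covariance of the degrees at the two ends of a uniformly random oriented edge, and $r_d$ is their common variance.

Let $M,N_2,N_3,N_\triangle,N_\star$ count edges, two-edge paths, three-edge paths, triangles and three-leaf stars. Subtracting one from every degree gives, as in [5],
$$r_u=\frac{N_3+3N_\triangle}{M}-\frac{N_2^2}{M^2},\qquad r_d=\frac{3N_\star+N_2}{M}-\frac{N_2^2}{M^2}.\tag{1}$$
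The three-edge path has radius two, and the other four patterns have radius one.

Since $r$ is undefined on regular graphs, we measure accuracy on
$$\mathcal N_{n,D,\kappa}=\{G\in\mathcal G_{n,D}:\ M\ge\kappa n,\ r_d\ge\kappa\}.$$

### 3.3 Differential Privacy

Two laws are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either law is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. Graphs $G,G'$ are *node neighbors* if $G-z=G'-z$ for some node $z$.

**Definition 3.2 ($t$-hop view).** The $t$-hop view of $v$ is the set of labeled edges with an endpoint within distance $t-1$ of $v$.

One may also reveal the edges between nodes at distance exactly $t$, so that $v$ sees its whole induced ball. Our algorithms do not use these extra edges, and our lower bounds allow them.

**Definition 3.3 (Node DDP).** In a one-round $t$-hop protocol, each user sends a report computed from his or her identity, $t$-hop view, public coins and independent private coins. The collector post-processes the reports. The protocol provides $(\varepsilon,\delta)$-node DDP if, for every value of the public coins and all node neighbors $G,G'$, the joint laws of the reports are $(\varepsilon,\delta)$-indistinguishable. With several rounds, the same is required of the whole transcript.

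This is the definition of [3] with node neighbors in place of edge neighbors. For $t=1$ it is the model of [4]. Privacy is required on all graphs, and a degree bound is assumed only for accuracy.

**Lemma 3.4 ([15, Appendices A and B]).** Let $0<\varepsilon,\delta<1$. If a vector changes by at most $\Delta$ in $\ell_2$ between neighboring inputs, then adding independent Gaussian noise of variance $2\Delta^2\ln(2/\delta)/\varepsilon^2$ to each coordinate is $(\varepsilon,\delta)$-DP. Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add.

### 3.4 Utility Metrics

We write $\mathrm{MSE}^*_t(f;\mathcal C)$ for the infimum of $\max_{G\in\mathcal C}\mathbb E(\hat f-f(G))^2$ over all one-round $t$-hop protocols with $(\varepsilon,\delta)$-node DDP.

Throughout, $0<\varepsilon<1$ and $0<\delta\le\varepsilon^2/n$, except where we set $\delta=0$. Positive constants $c,C$ may depend on the statistic, on $t$ and $\kappa$, and on $D$ unless $D$ appears in the bound. We assume that $n$ exceeds such a constant.

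## 4 Schemes

Table 1 summarizes the one-round results of this section and the next.

| View | Radius one (edges, degrees, triangles) | Radius two, and assortativity $r$ |
|---|---|---|
| $t=1$ | $1$ | $1$ |
| $t=2$ | $n^{-2/3}$ | $1$ |
| $t=3$ | $n^{-4/5}$ | $n^{-2/3}$ |
| $t\ge2$ | $n^{-(2t-2)/(2t-1)}$ | $n^{-(2t-4)/(2t-3)}$ |

*Table 1: Optimal MSE for $f/n$ and for $r$ at constant $\varepsilon$, up to a factor $O(\log(1/\delta))$.*

### 4.1 One-Round Algorithm for Pattern Counts

Let $H$ have $k$ vertices and radius $\rho$, and suppose that $s=t-\rho+1\ge2$. The algorithm lowers the weight of high-degree nodes in $s$ stages, with caps that decrease geometrically to $D$. Put
$$R=(n/D)^{1/(2s-1)},\qquad K_j=DR^{\,s-j}\quad(1\le j\le s).$$
Starting from $w_0\equiv1$, define
$$\ell_j(u)=\sum_{y\sim u}w_{j-1}(y),\qquad w_j(u)=w_{j-1}(u)\,\frac{K_j}{\max\{K_j,\ell_j(u)\}}.\tag{2}$$
The first cap is high enough that adding one to every degree has little effect. Each later cap can be lower because the preceding stages have already weakened the hubs.

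Fix a center $o$ of $H$ and a breadth-first spanning tree $T$ rooted at $o$. Call a vertex of $H$ *deep* if its distance from $o$ is $\rho$. Deep vertices are leaves of $T$. Let $j(x)=s-1$ if $x$ is deep, and $j(x)=s$ otherwise. The weight of an embedding $\varphi$ of $H$ in $G$ is
$$\omega_G(\varphi)=\prod_{xy\in E(T)}w_{j(x)}(\varphi(x))\,w_{j(y)}(\varphi(y)).\tag{3}$$
Maps that are not embeddings have weight zero. Finally, set
$$\Delta=2^{s+2}kD^{k-3/2}\sqrt{R+D},\qquad\sigma^2=2\Delta^2\ln(2/\delta)/\varepsilon^2 .$$

**Algorithm 1: $\mathbf{Cascade}_H$.**

1. [User $v$] Compute $g_v=\sum_{\varphi:\,\varphi(o)=v}\omega_G(\varphi)$.
2. [User $v$] Send $\tilde g_v=g_v+\mathrm N(0,\sigma^2)$.
3. [Collector] Return $\hat N_H=\sum_v\tilde g_v/|\mathrm{Aut}(H)|$.

Step 1 uses only the $t$-hop view. By induction, $w_j(u)$ is determined by the $j$-hop view of $u$. User $v$ needs $w_s$ within distance $\rho-1$ and $w_{s-1}$ within distance $\rho$, and $\rho+s-1=t$. The edges of each embedding are visible because $\rho\le t-1$. For fixed $H$ and $t$, the computation is polynomial in the size of the view.

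The analysis rests on the following bound, proved in the Supplementary Material.

**Lemma 4.1.** For all node neighbors $G,G'$, of arbitrary degrees,
$$\sum_v\Big(\sum_{\varphi:\,\varphi(o)=v}|\omega_G(\varphi)-\omega_{G'}(\varphi)|\Big)^2\le\Delta^2 .$$

**Theorem 4.2.** $\mathbf{Cascade}_H$ provides $(\varepsilon,\delta)$-node DDP.

*Proof.* By Lemma 4.1, the vector $(g_v)_v$ has $\ell_2$ sensitivity at most $\Delta$. Apply Lemma 3.4. ∎

**Theorem 4.3.** On $\mathcal G_{n,D}$, the estimate $\hat N_H$ is unbiased and, with an absolute implied constant,
$$\mathrm{MSE}(\hat N_H)=O\Big(4^sk^2\,nD^{2k-3}\big((n/D)^{1/(2s-1)}+D\big)\frac{\log(1/\delta)}{\varepsilon^2}\Big).$$
On any graph, $\mathbb E\hat N_H$ is at most $N_H(G)$ and at least the number of copies whose nodes all have degree at most $D$.

*Proof.* All weights lie in $[0,1]$. If $d_u\le D$, then $\ell_j(u)\le D\le K_j$, so $w_j(u)=1$ for every $j$. This proves both claims about the mean. The variance is at most $n\sigma^2$. ∎

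### 4.2 One-Round Algorithm for Assortativity

For $t\ge3$, run $\mathbf{Cascade}_H$ on the five patterns in Eq. (1), each with budget $(\varepsilon/5,\delta/5)$. Divide the estimates by $n$ and clip them to $[0,D^3]$. Then evaluate $r$ through Eq. (1), raising the values of $M/n$ and $r_d$ to $\kappa$ if they are smaller.

**Theorem 4.4.** This algorithm provides $(\varepsilon,\delta)$-node DDP. On $\mathcal N_{n,D,\kappa}$,
$$\mathrm{MSE}(\hat r)\le Cn^{-(2t-4)/(2t-3)}\log(1/\delta)/\varepsilon^2 .$$

*Proof.* Privacy follows by composition. The post-processing is a Lipschitz function of the normalized counts, and it returns $r$ on the true counts. Each of the five patterns has $s\ge t-1$, so Theorem 4.3 gives the bound. ∎

### 4.3 Two-Round Algorithm for Assortativity from Two-Hop Views

**Theorem 4.5.** There is a two-round two-hop protocol with $(\varepsilon,\delta)$-node DDP whose MSE for $r$ on $\mathcal N_{n,D,\kappa}$ is at most $Cn^{-1/3}\log n\,\log^2(1/\delta)/\varepsilon^4$.

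*Proof.* We make five releases, each with budget $(\varepsilon/5,\delta/5)$. The first round estimates $M,N_2,N_\triangle,N_\star$ by Algorithm 1. Let $\tilde d_u$ be the report of $u$ for the edge pattern. On $\mathcal G_{n,D}$ it equals $d_u+\mathrm N(0,\sigma_1^2)$, where $\sigma_1$ is the noise scale for that pattern. The collector broadcasts these reports and $L=\max_u|\tilde d_u-1|$.

Now let $H$ be the two-edge path with center $o$, let $x$ be one of its leaves, and let $\sigma_2$ be its noise scale. In the second round, $v$ sends
$$\sum_{\varphi:\,\varphi(o)=v}\omega_G(\varphi)\,(\tilde d_{\varphi(x)}-1)+\mathrm N(0,L^2\sigma_2^2).$$
Given the first round, Lemma 4.1 bounds the sensitivity by $L\Delta$. Privacy follows from Lemma 3.4.

On $\mathcal G_{n,D}$, the sum above is $(d_v-1)\sum_{u\sim v}(\tilde d_u-1)$. Half the total of these reports is therefore unbiased for $N_3+3N_\triangle$, with variance at most $nD^4\sigma_1^2+n\sigma_2^2\,\mathbb EL^2$. Here $\sigma_1^2,\sigma_2^2\le Cn^{1/3}\log(1/\delta)/\varepsilon^2$ and $\mathbb EL^2\le C\sigma_1^2\log n$. Post-process as in Section 4.2. ∎

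## 5 Optimality Evaluation

The following results apply to all one-round protocols. Reports may have any length and may depend on node labels, and estimators may be biased.

**Theorem 5.1 (Main theorem).** Let $f$ be a local statistic of radius $\rho$, let $t\ge1$, and put $s=\max\{1,t-\rho+1\}$. Then
$$c\min\Big\{n^2,\frac{n^{2s/(2s-1)}}{\varepsilon^2}\Big\}\le\mathrm{MSE}^*_t(f;\mathcal G_{n,D})\le C\min\Big\{n^2,\frac{n^{2s/(2s-1)}\log(1/\delta)}{\varepsilon^2}\Big\}.$$

For a single pattern, the degree bound may grow with $n$.

**Theorem 5.2.** Let $H$ have $k$ vertices and radius $\rho$. Suppose that $s=t-\rho+1\ge2$ and $k\le D\le n^{1/(2s)}$. Put
$$\Psi=\min\big\{n^2D^{2k-2},\ nD^{2k-3}(n/D)^{1/(2s-1)}/\varepsilon^2\big\}.$$
Then $c\Psi\le\mathrm{MSE}^*_t(N_H;\mathcal G_{n,D})\le C\Psi\log(1/\delta)$.

Pure privacy gains almost nothing from a wider view.

**Theorem 5.3.** In the setting of Theorem 5.1 with $\delta=0$,
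$$\mathrm{MSE}^*_t(f;\mathcal G_{n,D})\ge cn^2/(\log n)^{2s-1}.$$

Although $r$ is a ratio, it behaves like a statistic of radius two.

**Theorem 5.4.** Let $D\ge2$, $0<\kappa\le1/50$ and $s=\max\{1,t-1\}$. Then
$$\mathrm{MSE}^*_t(r;\mathcal N_{n,D,\kappa})\ge c\min\{1,\ n^{-(2s-2)/(2s-1)}/\varepsilon^2\},$$
and this is tight up to a factor $C\log(1/\delta)$. If $\delta=0$, the MSE is at least $c/(\log n)^{2s-1}$.

Edge counting with $t=2$ illustrates the proofs. Consider the report of a leaf in a star with $\lambda$ leaves. Deleting the center changes $\lambda$ such reports at once, so on average each is within Hellinger distance $O(\varepsilon/\sqrt\lambda)$ of the report of an isolated node.

A leaf also cannot distinguish $\lambda$ additional leaves from $\lambda$ hubs that are attached to the centers of many stars. Doubling the star therefore moves its report by only $O(\varepsilon\lambda/\sqrt n)$. Doubling from $\lambda=1$ to $\lambda=n^{1/3}$ shows that an isolated edge moves a report by $O(\varepsilon n^{-1/6})$, which leads to error $n^{2/3}/\varepsilon$. For larger $t$, each doubling is itself bounded by the same argument, applied one hop farther from the user.

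## 6 Discussion

Our bounds for approximate privacy leave a factor $\log(1/\delta)$ in the MSE. The lower bounds concern fixed $t$. The upper bound is explicit in $t$, and taking $s\approx\sqrt{\log n}$ in Theorem 4.3 gives MSE $n\,e^{O(\sqrt{\log n})}\log(1/\delta)/\varepsilon^2$ for fixed $H$ and $D$.

The lower bounds are for one round, and Theorem 4.5 shows that this hypothesis cannot be dropped. We have not determined the optimal interactive exponents, or the optimal dependence on $D$ above $n^{1/(2s)}$. The constants have not been optimized, and we make no claim about performance at practical network sizes.

## 7 Conclusion

The one-round cost of node privacy for a local statistic is governed by the difference between the radius of the view and the radius of the statistic. With no spare hop the error is linear. With $s-1$ spare hops it is $\widetilde\Theta(n^{s/(2s-1)})$. For assortativity, three hops are necessary and sufficient in one round, and two hops suffice in two rounds.

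## References

[1] M. E. J. Newman. Assortative mixing in networks. *Physical Review Letters* 89, 2002.

[2] F. Ma, J. Ouyang, X. Hu. Differential privacy for network assortativity. arXiv:2505.03639, 2025.

[3] H. Sun, X. Xiao, I. Khalil, Y. Yang, Z. Qin, H. Wang, T. Yu. Analyzing subgraph statistics from extended local views with decentralized differential privacy. *CCS*, 2019.

[4] S. Raskhodnikova, A. Smith, C. Wagaman, A. Zavyalov. Local node differential privacy. *FOCS*, 2026. arXiv:2602.15802.

[5] E. Estrada. Combinatorial study of degree assortativity in networks. *Physical Review E* 84, 2011.

[6] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM* 63, 2016.

[7] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[8] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

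[9] S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

[10] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[11] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263, 2023.

[12] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

[13] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[14] S. Raskhodnikova, A. Smith, C. Wagaman, A. Zavyalov. Subgraph counting with local node differential privacy. *SODA*, 2027. arXiv:2610.22278.

[15] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Foundations and Trends in Theoretical Computer Science 9, 2014.

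## Supplementary Material

### Proof of Lemma 4.1

The square root of the left side is a norm of $\omega_G-\omega_{G'}$. It therefore suffices to bound the distance from $\omega_G$ to $\omega_{G-z}$ by $\Delta/2$, for every $G$ and $z$.

**Step 1: Interpolation.** Run Eqs. (2) and (3) on $G$ with $w_0(z)=\theta\in[0,1]$ and $w_0(u)=1$ for $u\ne z$. The resulting $\omega$ equals $\omega_{G-z}$ at $\theta=0$ and $\omega_G$ at $\theta=1$. Define
$$L_j=\max\{K_j,\ell_j\},\qquad\bar w_j=\prod_{i=1}^jK_i/L_i,\qquad\mu_j=w_jL_j=K_jw_{j-1}.$$
Then $w_j=w_0\bar w_j$. Both $w_j$ and $\mu_j$ are nonincreasing in $j$, and
$$\bar w_j\ell_j\le K_j,\qquad w_j\ell_j\le\mu_j.\tag{A.1}$$

All these quantities are Lipschitz in $\theta$, and $\bar w_j>0$. It is enough to bound the norm of $\omega'=d\omega/d\theta$ by $\Delta/2$ for almost every $\theta$.

**Step 2: Derivatives of the node weights.** Let $\lambda_j=|(\log\bar w_j)'|$, so that $\lambda_0=0$. Since $|L_j'|\le|\ell_j'|$ almost everywhere,
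$$\lambda_j\le\lambda_{j-1}+P_j\lambda_{j-1}+b_j,$$
where
$$P_j(u,y)=\frac{\mathbf 1[u\sim y]\,w_{j-1}(y)}{L_j(u)},\qquad b_j(u)=\frac{\mathbf 1[u\sim z]\,\bar w_{j-1}(z)}{L_j(u)}.$$
Each row of $P_j$ sums to at most one, and $b_1\le1/K_1$.

Write $\|g\|_j^2=\sum_u\mu_j(u)g(u)^2$. For $j\ge2$, Jensen's inequality and $w_j\le w_{j-2}$ give
$$\|P_jg\|_j^2\le\sum_yg(y)^2w_{j-1}(y)\sum_{u\sim y}w_j(u)\le\sum_yg(y)^2w_{j-1}(y)\ell_{j-1}(y)\le\|g\|_{j-1}^2 .$$
Similarly,
$$\|b_j\|_j^2=\sum_{u\sim z}\frac{w_j(u)\,\bar w_{j-1}(z)^2}{L_j(u)}\le\frac{\bar w_{j-1}(z)\,\ell_{j-1}(z)}{K_j}\le\frac{K_{j-1}}{K_j}=R .$$
Set $\beta_1=0$ and $\beta_j=\beta_{j-1}+P_j\beta_{j-1}+b_j$ for $j\ge2$. By induction,
$$\lambda_j\le\frac{2^{j-1}}{K_1}+\beta_j,\qquad\|\beta_j\|_j\le(2^{j-1}-1)\sqrt R.\tag{A.2}$$

**Step 3: Sums over embeddings.** Let $\bar\omega$ be the product in Eq. (3) with $\bar w$ in place of $w$. We claim that
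$$\sum_{\varphi(o)=v}\omega(\varphi)\le D^{k-1},\qquad\sum_{\varphi(x)=u}\omega(\varphi)\le D^{k-2}\mu_{j(x)}(u),\tag{A.3}$$
$$\sum_{\varphi(x)=z}\bar\omega(\varphi)\le D^{k-2}K_{j(x)},\qquad\sum_{\varphi(o)=v,\ \varphi(x)=z}\bar\omega(\varphi)\le D^{k-2}\quad(x\ne o).\tag{A.4}$$
The restriction $x\ne o$ applies only to the last sum.

Orient $T$ away from the pinned vertex, and sum over the images of the other vertices from the leaves inward. Consider an edge directed from $y$ to $y'$. Since $j(y')\ge j(y)-1$, Eq. (A.1) bounds its contribution by $K_{j(y)}$. This equals $D$ unless $y$ is deep, and a deep vertex is a tail only when it is the pinned vertex, in which case it has just one edge.

For the second bound in Eq. (A.3), use $w_j\ell_j\le\mu_j$ on one edge leaving $x$. For Eq. (A.4), injectivity ensures that only $x$ is mapped to $z$, and $\bar w=w$ at all other nodes. For the last bound, orient $T$ away from $o$. The edge entering $x$ then contributes a single term, which is at most one. This proves the claim.

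**Step 4: Combining the bounds.** The product rule gives
$$|\omega'(\varphi)|\le\sum_x\deg_T(x)\Big(\omega(\varphi)\,\lambda_{j(x)}(\varphi(x))+\mathbf 1[\varphi(x)=z]\,\bar\omega(\varphi)\Big).$$
Fix $x$, sum the bracket over $\varphi$ with $\varphi(o)=v$, and take the $\ell_2$ norm over $v$. By Eq. (A.2), there are three parts.

- The constant part has norm at most $2^{s-1}\sqrt n\,D^{k-1}/K_1=2^{s-1}D^{k-3/2}\sqrt R$, because $n=DR^{2s-1}$.
- By Cauchy–Schwarz and Eq. (A.3), the $\beta$ part has squared norm at most
$$D^{k-1}\sum_\varphi\omega(\varphi)\beta_{j(x)}(\varphi(x))^2\le D^{2k-3}\|\beta_{j(x)}\|_{j(x)}^2\le(2^{s-1}-1)^2D^{2k-3}R.$$
- By Eq. (A.4), the indicator part has squared norm at most $D^{2k-4}K_{s-1}=D^{2k-3}R$ if $x\ne o$. If $x=o$, only $v=z$ contributes, and the squared norm is at most $D^{2k-2}$.

The three norms add to at most $2^sD^{k-3/2}\sqrt{R+D}$. Since $\sum_x\deg_T(x)<2k$, the norm of $\omega'$ is at most $\Delta/2$. ∎

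### Proof of Theorem 5.1

We first prove four lemmas, which also serve Theorems 5.2–5.4. They allow $\delta=0$.

Fix a private protocol and a value of its public coins. Let $Q_v(G)$ be the law of the report of $v$. It depends on $G$ only through the induced ball of radius $t$ around $v$. We use the Hellinger metric $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma B.1.** For node neighbors $G,G'$, the vector with entries $h_v=h(Q_v(G),Q_v(G'))$ has $\ell_2$ norm at most $\sqrt2\,\varepsilon$. If $\delta=0$, the same holds for its $\ell_1$ norm.

*Proof.* For $a\ge b\ge0$,
$$(\sqrt a-\sqrt b)^2\le a\varepsilon^2/4+(a-e^\varepsilon b)_+ .$$
For $a\le e^\varepsilon b$ this follows from $1-e^{-\varepsilon/2}\le\varepsilon/2$. Beyond that point, the left side grows in $a$ at rate at most one. Hence any two $(\varepsilon,\delta)$-indistinguishable laws satisfy $h^2\le\varepsilon^2/2+2\delta$.

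The joint laws of the reports are products, and $\delta\le\varepsilon^2/4$. Thus $\prod_v(1-h_v^2/2)\ge1-\varepsilon^2/2$, and taking logarithms gives $\sum_vh_v^2\le2\varepsilon^2$.

If $\delta=0$, let $a_v,b_v\ge0$ be the essential suprema of the two log-likelihood ratios of user $v$. Independence gives $\sum_va_v\le\varepsilon$ and $\sum_vb_v\le\varepsilon$. The first paragraph gives $h_v\le(a_v+b_v)/\sqrt2$. ∎

Fix a pattern $F$ on $k$ vertices and integers $q\ge1$ and $1\le s\le t$. Each vertex of $F$ will be replaced by $q$ twins. Only Theorem 5.2 needs $q>1$. In the next three lemmas, constants depend only on $k$ and $s$.

A family of *pools* consists of disjoint sets $V_{y,i}\subseteq[n]$ for $y\in V(F)$ and $i\in[q]$. Choose $\phi(y,i)\in V_{y,i}$ independently and uniformly. For a graph $F'$ on $V(F)$, let $\phi F'$ be the graph on $[n]$ whose edges join $\phi(y,i)$ to $\phi(y',i')$ for all $yy'\in E(F')$ and all $i,i'$.

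**Lemma B.2 (A distant vertex has little influence).** Suppose that every pool has at least $\nu\ge1$ elements and that $\operatorname{dist}_{F'}(x,z)\ge t+1-s$. Let
$$h_i=h\big(Q_{\phi(x,i)}(\phi F'),\,Q_{\phi(x,i)}(\phi(F'-z))\big).$$
Then
$$\Big(\mathbb E\sum_ih_i^2\Big)^{1/2}\le Cq\varepsilon\,\nu^{-1/(4s-2)}.$$
If $\delta=0$, then also $\mathbb E\sum_ih_i\le Cq\varepsilon(1+\log\nu)^{s-1}/\sqrt\nu$.

*Proof.* Take $p=2$ for the first claim and $p=1$ for the second. If $\nu<\max\{k,2^s\}$, apply Lemma B.1 $q$ times. Otherwise put $U=\nu/2^s\ge1$.

**Step 1: A pseudometric.** A *typed graph* $\Gamma$ has at most $\nu$ vertices, each with a type in $V(F)$. Independently for each $(y,i)$, inject the vertices of type $y$ uniformly into $V_{y,i}$. This gives each vertex $u$ labels $\pi_1(u),\dots,\pi_q(u)$. It defines a graph $\pi\Gamma$ on $[n]$, in which all labels of adjacent vertices are joined.

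For typed graphs on the same vertex set and a nonempty set $W$ of *witnesses*, define
$$d_W(\Gamma,\Gamma')=\Big(\frac1{|W|}\,\mathbb E\sum_{u\in W}\sum_{i}h\big(Q_{\pi_i(u)}(\pi\Gamma),Q_{\pi_i(u)}(\pi\Gamma')\big)^p\Big)^{1/p}.$$
This is a pseudometric. It is unchanged by type-preserving relabeling and by adding isolated vertices. It vanishes if every witness has the same induced $t$-ball in both graphs. Applying Lemma B.1 once for each deleted label gives, for any vertex set $B$,
$$d_W(\Gamma,\Gamma-B)\le\sqrt2\,q\varepsilon\,|B|\,|W|^{-1/p}.\tag{B.1}$$

**Step 2: Configurations.** A *configuration of level $j$*, for $0\le j\le s$, consists of a typed graph $\Gamma$, a partition $V(\Gamma)=X\sqcup Y$, and nonempty sets $W,A\subseteq X$ and $B\subseteq Y$ such that:

1. every edge between $X$ and $Y$ joins $A$ to $B$;
2. $\operatorname{dist}_\Gamma(W,Y)\ge t+1-j$;
3. $|A||B|\le k|W|$ and $|V(\Gamma)|\le2^{s-j}k|W|$.

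Its *cost* is $d_W(\Gamma,\Gamma-Y)$. At level zero the cost is zero. The quantity in the lemma is the cost of the level-$s$ configuration
$$\Gamma=F',\qquad W=\{x\},\qquad Y=B=\{z\},\qquad X=A=V(F)\setminus\{z\}.$$

**Step 3: Doubling.** Take a configuration of level $j\ge1$ and write $b=|B|$. Let $\Gamma_\lambda$ consist of $\lambda$ copies of $\Gamma$ glued along $Y$, with types inherited. Denote the copies of $X,A,W$ by $X_i,A_i,W_i$, and identify $\Gamma$ with the first copy.

Given $0<\Theta\le U$, let $\Lambda\ge1$ be the least power of two with $\Lambda k|W|\ge\Theta$. If $\Lambda>1$, then $\Lambda k|W|<2\Theta$, so condition 3 gives $|V(\Gamma_\Lambda)|\le2^{s-j+1}\Theta\le\nu$. Thus $\Gamma_\Lambda$ is a typed graph in all cases. Padding with isolated vertices, consider the chain
$$\Gamma=\Gamma_1,\ \Gamma_2,\ \Gamma_4,\ \dots,\ \Gamma_\Lambda,\ \Gamma_\Lambda-B,\ \Gamma-Y .$$

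The last step has $d_W$-length zero, since by condition 1 the components meeting $W$ agree. In the step before it, symmetry lets us replace $W$ by $W_1\cup\dots\cup W_\Lambda$. Eq. (B.1) then bounds its length by $\sqrt2\,q\varepsilon b(k/\Theta)^{1/p}$.

Again by symmetry, the length of the step from $\Gamma_\lambda$ to $\Gamma_{2\lambda}$ is the cost of the following *child* configuration on $\Gamma_{2\lambda}$:
$$W'=\bigcup_{i\le\lambda}W_i,\qquad Y'=\bigcup_{\lambda<i\le2\lambda}X_i,\qquad A'=B,\qquad B'=\bigcup_{\lambda<i\le2\lambda}A_i .$$
The child has level $j-1$. Condition 1 is immediate. Condition 2 holds because a path from $W'$ to $Y'$ must first reach $Y$ inside its own copy and then take another step. Condition 3 holds because $|A'||B'|=\lambda|A||B|$, $|W'|=\lambda|W|$ and $|V(\Gamma_{2\lambda})|\le2\lambda|V(\Gamma)|$.

Number the children so that child $i$ has $\lambda=\Lambda/2^i$, and let $b_i$ be the size of its set $B'$. We have shown that
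$$\text{cost}\le\sqrt2\,q\varepsilon\,b\,(k/\Theta)^{1/p}+\sum_{i=1}^{\log_2\Lambda}\text{cost(child }i),\qquad b_i\le\frac{\Lambda k|W|}{2^ib}<2^{1-i}\,\frac\Theta b.\tag{B.2}$$

**Step 4: The case $p=2$.** We show by induction on $j\ge1$ that if $b\le\sqrt U$, then
$$\text{cost}\le C_j\,q\varepsilon\gamma,\qquad\text{where }\gamma=(b/\sqrt U)^{1/(2j-1)}.$$
Choose $\Theta=b^2/\gamma^2=U\gamma^{4j-4}\le U$. The first term of Eq. (B.2) is $\sqrt{2k}\,q\varepsilon\gamma$. If $j=1$, the children cost nothing.

If $j\ge2$, then $b_i<2^{1-i}\sqrt U\gamma^{2j-3}\le\sqrt U$. By induction, child $i$ costs at most $C_{j-1}q\varepsilon\gamma\,2^{-(i-1)/(2j-3)}$. These bounds form a geometric series, which completes the induction. Taking $j=s$ and $b=1$ proves the first claim.

**Step 5: The case $p=1$.** For $b\le\sqrt U$, choose $\Theta=b\sqrt U$. The first term of Eq. (B.2) is $\sqrt2\,kq\varepsilon/\sqrt U$. There are at most $\log_2\nu$ children, and each has $b_i<\sqrt U$. By induction, the cost at level $j$ is at most $\sqrt2\,kq\varepsilon(1+\log_2\nu)^{j-1}/\sqrt U$. ∎

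Now fix a set $Z\subseteq V(F)$ with the following property:
$$\text{every }x\in V(F)\text{ has some }z(x)\in Z\text{ with }\operatorname{dist}_F(x,z(x))\ge t+1-s.\tag{B.3}$$
An *even gadget* is the graph $\phi(F-S)$, where $S$ is a uniformly random subset of $Z$ of even size. An *odd gadget* is defined with odd size. Each single user can attribute the change of parity to a distant vertex. The next lemma uses the standard second-moment expansion of a mixture to show that the joint reports reveal little more.

**Lemma B.3 (One gadget).** Suppose that all pools have size $\nu$. The laws of the reports under an even gadget and under an odd gadget have total variation distance at most $Cq\varepsilon\,\nu^{-s/(2s-1)}$. If $\delta=0$ and $q=1$, the distance is at most $C\varepsilon(1+\log\nu)^{s-1/2}/\nu$.

*Proof.* **Step 1: Bounded likelihood ratios.** Let $Q_v^0$ be the law of the report of $v$ when $v$ is isolated. Since $G$ and $G-v$ are node neighbors, $Q_v(G)$ and $Q_v^0$ are $(\varepsilon,\delta)$-indistinguishable.

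Take the density, with respect to $Q_v^0$, of the absolutely continuous part of $Q_v(G)$. Clip it to $[e^{-\varepsilon},e^\varepsilon]$ and subtract its mean under $Q_v^0$. Call the result $\xi_v(G)$. Discarding the singular part and clipping change the measure by at most $2\delta$ in $L^1$. Hence $(1+\xi_v(G))Q_v^0$ is a probability measure within $4\delta$ of $Q_v(G)$ in $L^1$. Moreover, in $L^2(Q_v^0)$,
$$\|\xi_v(G)\|\le2\varepsilon,\qquad\|\xi_v(G)-\xi_v(G')\|\le4\,h(Q_v(G),Q_v(G')).\tag{B.4}$$
The second inequality holds because the clipped density is a $2e^{\varepsilon/2}$-Lipschitz function of the square root of the density, and centering is a contraction.

Replace the laws of the $kq$ gadget users by these measures. The total error is $O(kq\delta)\le Cq\varepsilon/\nu$.

**Step 2: Expansion.** Let $I=V(F)\times[q]$. For fixed $S$, the density of the reports with respect to $\bigotimes_vQ_v^0$ is now
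$$\sum_{J\subseteq I}\Xi_{S,J},\qquad\Xi_{S,J}=\mathbb E_\phi\prod_{a\in J}\xi_{\phi(a)}\big(\phi(F-S)\big).$$
It suffices to bound the $L^2$ norm of $\sum_{S\subseteq Z}(-1)^{|S|}\sum_J\Xi_{S,J}$. The terms with $J=\emptyset$ cancel.

Conditioning on $\phi|_J$ writes $\Xi_{S,J}$ as an average of $\nu^{|J|}$ functions. Each has norm at most $(2\varepsilon)^{|J|}$, depends only on the reports of the users $\phi(J)$, and has mean zero in each of those reports. The pools are disjoint, so distinct pairs $(J,\phi|_J)$ involve distinct sets of users. The corresponding functions are therefore orthogonal.

Put $\alpha=4kq\varepsilon^2/\nu$. We may assume $\alpha\le1$, since otherwise the lemma is trivial. Then
$$\Big\|\sum_{|J|\ge2}\Xi_{S,J}\Big\|^2\le\sum_{j\ge2}\binom{kq}{j}\Big(\frac{4\varepsilon^2}{\nu}\Big)^j\le\alpha^2 .$$
So the terms with $|J|\ge2$ contribute at most $Cq\varepsilon/\nu$ to the norm.

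**Step 3: Single-user terms.** Fix $x\in V(F)$ and let $z=z(x)$. Pair each $S\subseteq Z\setminus\{z\}$ with $S\cup\{z\}$, which has the opposite sign. Let $h_i$ be as in Lemma B.2 for $F'=F-S$. Its distance hypothesis holds by Eq. (B.3). For $v\in V_{x,i}$, put $\eta_v=\mathbb E[h_i\mid\phi(x,i)=v]$. Orthogonality and Eq. (B.4) give
$$\Big\|\sum_i\big(\Xi_{S,\{(x,i)\}}-\Xi_{S\cup\{z\},\{(x,i)\}}\big)\Big\|^2\le\frac{16}{\nu^2}\sum_i\sum_{v\in V_{x,i}}\eta_v^2 .\tag{B.5}$$
By Jensen's inequality and Lemma B.2, the right side is at most
$$\frac{16}\nu\,\mathbb E\sum_ih_i^2\le Cq^2\varepsilon^2\nu^{-2s/(2s-1)}.$$
Summing the norms over $x$ and $S$ proves the first claim.

Now let $\delta=0$ and $q=1$. Apply Lemma B.2 with $V_{x,1}$ replaced by its $j$ elements of largest $\eta_v$, and with $j$ in place of $\nu$. This does not change the values $\eta_v$. It shows that the $j$th largest value is at most $C\varepsilon(1+\log\nu)^{s-1}/\sqrt j$. Hence $\sum_v\eta_v^2\le C\varepsilon^2(1+\log\nu)^{2s-1}$, and Eq. (B.5) proves the second claim. ∎

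We now plant many gadgets. Reserve $kq$ pools of size $\nu_0=\lfloor n/(2kq)\rfloor$, and put any fixed *background* graph on the remaining nodes, of which there are at least $n/2$. Let $\mathcal D_{\rm even}$ add $m$ node-disjoint even gadgets, with labels drawn from the pools without replacement and with independent sets $S$. Define $\mathcal D_{\rm odd}$ likewise. For a sufficiently small constant $c$, take
$$m=\Big\lfloor c\min\Big\{\nu_0,\ \frac{\nu_0^{s/(2s-1)}}{q\varepsilon}\Big\}\Big\rfloor,\qquad\text{or}\qquad m=\Big\lfloor\frac{cn}{(\log n)^{s-1/2}}\Big\rfloor\ \text{ if }\delta=0,\ q=1.\tag{B.6}$$

**Lemma B.4 (Many gadgets).** Suppose that two intervals are at distance $g>0$. Suppose also that a statistic lies in the first with probability at least $0.9$ under $\mathcal D_{\rm even}$, and in the second with probability at least $0.9$ under $\mathcal D_{\rm odd}$. Then every private protocol has MSE at least $g^2/40$ on some graph in their supports.

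*Proof.* Change the gadgets from even to odd one at a time. At each step, condition on all the other gadgets. The labels of the current gadget are then independent and uniform in residual pools of size $\nu_0-m+1\ge\nu_0/2$. Users in these pools have the views they would have if this gadget were the whole graph. All other reports are independent of theirs and unaffected by the change.

By Lemma B.3 and Eq. (B.6), the total variation distance between the two ends is at most $1/4$. This holds for each value of the public coins, and hence jointly with the coins.

If the MSE were always below $g^2/40$, the error would be below $g/2$ with probability at least $0.9$. Choosing the nearer interval would then identify either distribution with probability at least $0.8$. This requires total variation distance at least $0.6$, a contradiction. ∎

*Proof of Theorem 5.1.* The constant estimate zero has MSE at most $Cn^2$. For $s\ge2$, split the budget among the patterns of $f$ and apply Theorem 4.3. This proves the upper bound.

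For the lower bound, choose $F$ with the fewest edges among the patterns of radius $\rho$ with $c_F\ne0$. Take $q=1$, $Z=V(F)$ and an empty background. Every vertex of $F$ has another at distance at least $\rho\ge t+1-s$, so Eq. (B.3) holds. All planted graphs lie in $\mathcal G_{n,D}$.

By inclusion–exclusion, $\sum_{S\subseteq V(F)}(-1)^{|S|}N_H(F-S)$ counts the copies of $H$ that span $F$. A proper connected spanning subgraph of $F$ has radius at least $\rho$ and fewer edges than $F$, so its coefficient in $f$ is zero. Therefore
$$\sum_{S\subseteq V(F)}(-1)^{|S|}f(F-S)=c_F .$$

The means of $f$ under the two distributions thus differ by $2^{1-k}|c_F|m$. Under each distribution, $f$ is a sum of $m$ independent bounded terms, and $m\to\infty$. By Chebyshev's inequality, Lemma B.4 applies with $g=2^{-k}|c_F|m$. The first value of $m$ in Eq. (B.6) gives the stated bound. ∎

### Proof of Theorem 5.2

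The hypothesis $D\le n^{1/(2s)}$ is equivalent to $D\le R$. The upper bound follows from Theorem 4.3 and from $N_H\le nD^{k-1}$.

For the lower bound, take $F=H$, $Z=V(H)$, $q=\lfloor D/k\rfloor$ and an empty background. All degrees are at most $D$.

The sum $\sum_S(-1)^{|S|}N_H(\phi(H-S))$ counts the copies of $H$ in $\phi H$ that meet all $k$ classes of twins. There are exactly $q^k$ of them. Hence the two means differ by $2^{1-k}q^km$, while each gadget contributes at most $(kq)^k$.

Since $q\le n^{1/4}$, Eq. (B.6) gives $m\ge cn^{1/8}$. Chebyshev's inequality and Lemma B.4 now give MSE at least $cq^{2k}m^2$. Substituting $m$, with $q\asymp D$ and $\nu_0\asymp n/D$, yields $c\Psi$. ∎

### Proof of Theorem 5.3

Repeat the lower-bound proof of Theorem 5.1 with the second value of $m$ in Eq. (B.6). It gives MSE at least $cm^2$, which is of order $n^2/(\log n)^{2s-1}$. ∎

### Proof of Theorem 5.4

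Let $F$ be the three-edge path, let $Z$ consist of its two ends, and take $q=1$. Every vertex is at distance at least $2\ge t+1-s$ from one of the ends, so Eq. (B.3) holds. Apart from isolated nodes, an odd gadget is a two-edge path, and an even gadget is a path with one or three edges. Use $\lfloor n/6\rfloor$ disjoint two-edge paths as the background.

Suppose that the resulting graph has $a_i$ components that are paths with $i$ edges. Then
$$M=a_1+2a_2+3a_3,\qquad N_2=a_2+2a_3,\qquad N_3=a_3,\qquad N_\triangle=N_\star=0.$$
Eq. (1) gives
$$r_d=\frac{N_2(M-N_2)}{M^2},\qquad r=-1+\frac{a_3}{N_2}+\frac{a_1}{M-N_2}.$$
Since $a_2\ge\lfloor n/6\rfloor$ and $M\le n$, we have $r_d\ge(a_2/n)^2\ge1/50$ and $M\ge n/50$. All these graphs therefore lie in $\mathcal N_{n,D,\kappa}$.

Under $\mathcal D_{\rm odd}$, we always have $r=-1$. Under $\mathcal D_{\rm even}$, we have $a_1+a_3=m$, so $r\ge-1+m/n$. Lemma B.4 with $g=m/n$ gives both lower bounds, one for each value of $m$ in Eq. (B.6).

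For $\delta>0$, tightness follows from Theorem 4.4 when $t\ge3$, and from $|r|\le1$ when $t\le2$. ∎
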